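# Coordinating Matrix-Valued Loads in the Majorization Order

Claude

*Autonomous unpublished manuscript*

Abstract— **When interruptible unit-rate loads are added to a base load, the attainable total load profiles have a least element in the majorization order. This theorem of Mo, Chen, and Qiu is known to extend to M-convex sets. We go beyond that class. Each load is a Hermitian matrix with an arbitrary prescribed integer spectrum, the loads are coupled by an arbitrary network of matrix-valued flows, and the profile lists the eigenvalues of the total load. For every feasible network, the integral profiles have a least element. Every other integral profile can be improved by moving a single unit, and the least profile can be computed in polynomial time. Orthogonal projections give back the zero-one model exactly, but in general the profiles cannot be obtained by sorting the points of any M-convex set. The proof extends the M-convex theorem from subsets to complemented modular lattices of finite rank. As a consequence, every finite tensor product of irreducible rational representations of $GL_T(\mathbb C)$ has a least constituent, which was classical for two factors.**

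## I. Introduction

Flexible loads allow a system operator to flatten the total consumption. Flatness can be measured by the peak, by the losses, or by any other symmetric convex cost. A profile that is least in the majorization order minimizes all these costs at once. Mo, Chen, and Qiu [1] showed that such a profile exists when each load occupies a prescribed number of time slots at unit rate, and that a sequential algorithm finds it. The model is developed further in [2].

Least elements also exist for network flows [3], generalized polymatroids [4], and M-convex sets [5]. In the last setting, Frank and Murota also prove that a profile is least as soon as no single unit can be moved to improve it. This line of generalization has a natural end. Under convexity assumptions, only base polyhedra and their integer points retain a least element under every translation [6].

Can the theorem hold for loads that have several fixed levels? If they are confined to time slots, it cannot (Example 1). However, a zero-one load is also a diagonal projection, and the model of [1] does not change when arbitrary projections are allowed. This suggests describing a load by its spectrum and letting it choose orthogonal modes instead of slots. Such models arise in signature design [7] and frame completion [8], where least real spectra are known for rank-one loads.

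In this paper, we allow arbitrary integer spectra and arbitrary networks. We prove that a least integral profile exists, that single-unit moves lead to it, and that linear programming computes it. This contains the theorem of [1] and its version with individual arrival times and deadlines. The underlying lattice theorem contains the existence and local optimality results of [5], and Example 3 shows that the extension is strict.

The closest results on the algebraic side are the following. A tensor product of two irreducible representations has a least constituent [9]. A skew Schur function has a least term when the number of variables is unrestricted [10]. For type A, our theorem gives both conclusions with any number of factors and any number of variables. To our knowledge, these integral statements are new. The existence of a least *real* spectrum is in the spirit of the Harder–Narasimhan minimality in [11], and we claim no novelty for it.

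The proof adapts the tight-set argument of [5] to lattices that are not distributive. The passage between flags and Hermitian matrices is due to Klyachko [12] and King [13], and we use it in the form found in [14]. The genericity argument follows [15].

Section II collects the tools, and Section III sets up the model. Section IV contains the results and their proofs. Examples are given in Section V, and Section VI concludes.

## II. Notation and Preliminaries

Vectors are written in bold, and $\boldsymbol x^\downarrow$ is the non-increasing rearrangement of $\boldsymbol x$. The conjugate transpose of a matrix $X$ is $X^*$. The spectrum $\boldsymbol\lambda(H)$ of a Hermitian matrix is listed in non-increasing order.

### A. Preliminary on Majorization

For $c\in\mathbb R$, define the excess
$$E_c(\boldsymbol x)=\sum_t\max\{x_t-c,0\}.$$
For vectors with the same sum, $\boldsymbol x\prec\boldsymbol y$ holds if and only if $E_c(\boldsymbol x)\le E_c(\boldsymbol y)$ for all $c$ [16]. For integral vectors, it suffices to check integers $c$. Every orthogonal projection $P$ satisfies
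$$\operatorname{tr}(PH)\le c\operatorname{rank}P+E_c(\boldsymbol\lambda(H)).\tag{1}$$

*Definition 1:* A *unit transfer* replaces two entries $x_i\ge x_j+2$ of an integral vector by $x_i-1$ and $x_j+1$, and then sorts the vector.

A unit transfer lowers the vector in the majorization order and strictly decreases its sum of squares.

### B. Complemented Modular Lattices

Let $\mathcal L$ be a complemented modular lattice of finite rank, with bottom $\bot$, top $\top$, and rank function $\dim$. The subsets of a finite set, the subspaces of $\mathbb C^T$, and finite products of such lattices are examples. We use two standard facts [17]:

- $\dim(U\vee U')+\dim(U\wedge U')=\dim U+\dim U'$.
- If $U<U'$, then $U'$ is the join of the elements of $[U,U']$ that cover $U$. Likewise, $U$ is the meet of the elements of $[U,U']$ that are covered by $U'$.

A function $p$ is supermodular if $p(U\vee U')+p(U\wedge U')\ge p(U)+p(U')$.

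### C. Hermitian Matrices with Given Spectra

*Theorem 2.1 (Klyachko [12], Knutson–Tao [18]):* The triples $(\boldsymbol\lambda(A),\boldsymbol\lambda(B),\boldsymbol\lambda(A+B))$, for Hermitian matrices of order $T$, form a projection of the hive cone. This cone is given by $O(T^2)$ explicit linear constraints with coefficients in $\{0,\pm1\}$. Three partitions $\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma$ with at most $T$ parts form such a triple if and only if the Littlewood–Richardson coefficient $c^{\boldsymbol\gamma}_{\boldsymbol\alpha\boldsymbol\beta}$ is positive.

Consider a finite directed graph with a space $\mathbb C^{T_v}$ at each vertex $v$ and a matrix $X_a\in\mathbb C^{T_v\times T_u}$ on each arc $a:u\to v$. A family of subspaces $S=(S_v)$ is *closed* if $X_aS_u\subseteq S_v$ for every such arc.

*Theorem 2.2 (King [13]):* Let $\theta_v$ be integers with $\sum_v\theta_vT_v=0$. Suppose that, for some choice of the matrices, every closed family satisfies $\sum_v\theta_v\dim S_v\le0$. Then there are matrices $Y_a$ of the same sizes such that, at every vertex,
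$$\theta_vI+\sum_{a\text{ into }v}Y_aY_a^*-\sum_{a\text{ out of }v}Y_a^*Y_a=0.$$

## III. Problem Formulation

A *network* consists of a finite directed graph, a dimension $T_v\ge1$ for each vertex, a nonempty set $\mathcal O$ of monitored vertices, and loads $n=1,\dots,N$. Load $n$ is located at a vertex $v_n$ and has a non-increasing spectrum $\boldsymbol\lambda_n\in\mathbb Z^{T_{v_n}}$. Negative entries are allowed, and base loads are counted among the loads.

A *configuration* consists of Hermitian matrices $A_n$ with $\boldsymbol\lambda(A_n)=\boldsymbol\lambda_n$, and arbitrary matrices $X_a$ on the arcs. The total load at $v$ is
$$H_v=\sum_{n:\,v_n=v}A_n+\sum_{a\text{ into }v}X_aX_a^*-\sum_{a\text{ out of }v}X_a^*X_a.$$
The configuration is *feasible* if $H_v=0$ for all $v\notin\mathcal O$. Its *profile* is the non-increasing list of all eigenvalues of the matrices $H_v$, $v\in\mathcal O$. A profile has $T=\sum_{v\in\mathcal O}T_v$ entries, and their sum is $\tau=\sum_{n,k}\lambda_{n,k}$.

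Let $\mathcal R$ be the set of profiles of feasible configurations, and let $\mathcal S=\mathcal R\cap\mathbb Z^T$. The smoothing problem is
$$\min_{\prec}\ \boldsymbol s\quad\text{subject to}\quad\boldsymbol s\in\mathcal S.\tag{2}$$

*Proposition 1:* Take a single vertex of dimension $T$ and no arcs. Let the loads be a base load with spectrum $\boldsymbol d\in\mathbb N^T$ and projections of ranks $r_1,r_2,\dots$. Then $\mathcal S$ is the set studied in [1]. That is, it consists of the vectors $(\boldsymbol d+\boldsymbol h)^\downarrow$, where $\boldsymbol h$ is the column sum vector of a zero-one matrix with row sums $r_1,r_2,\dots$.

*Proof:* Diagonal matrices realize all these vectors. Conversely, let $\boldsymbol s\in\mathcal S$ and $\boldsymbol h=\boldsymbol s-\boldsymbol d$. By the inequalities of Lidskii and Ky Fan [16], $\boldsymbol h$ is majorized by the sum of the spectra of the projections. This sum is the conjugate vector of $(r_1,r_2,\dots)$. Hence $\boldsymbol h$ is nonnegative, and the Gale–Ryser theorem supplies the matrix. ∎

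*Remark 1:* When all dimensions equal one, the numbers $|X_a|^2$ form an ordinary flow. This covers individual windows and rate limits $\bar r_{n,t}$, as follows. The monitored vertices are the slots, with their base loads. A vertex $(n,t)$ with load $\bar r_{n,t}$ has one arc to slot $t$ and one arc to a vertex $n$. The latter has load $r_n-\sum_t\bar r_{n,t}$ and absorbs the unused capacity.

## IV. Analysis of the Smoothing Problem

We first state the main theorem and prove its counterpart on lattices. We then pass to matrices, give the algorithm, and discuss two consequences.

### A. Existence of Solution

*Theorem 4.1:* Suppose that the network has a feasible configuration. Then the following statements hold.

(a) The set $\mathcal S$ is nonempty and has a least element $\bar{\boldsymbol s}$.

(b) Every other element of $\mathcal S$ admits a unit transfer whose result lies in $\mathcal S$.

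(c) For every integer $c$, we have $E_c(\bar{\boldsymbol s})=\min_{\boldsymbol s\in\mathcal R}E_c(\boldsymbol s)$.

(d) The vector $\bar{\boldsymbol s}$ can be computed in time polynomial in $\sum_vT_v$, the number of arcs, and the binary length of the spectra.

Part (b) says that (2) has no false local minimum. Part (c) says that integrality costs nothing at any integer threshold.

### B. Least Elements on Modular Lattices

Let $\mathcal L$ be as in Section II-B, with rank $T$.

*Definition 2:* A *schedule* is a non-decreasing chain $G=(G_c)_{c\in\mathbb Z}$ in $\mathcal L$, with $G_c=\bot$ for all small $c$ and $G_c=\top$ for all large $c$. Set
$$m_c(U)=\dim(U\wedge G_c)-\dim(U\wedge G_{c-1}),\qquad w_G(U)=\sum_c c\,m_c(U).$$
The profile $\boldsymbol s(G)$ is the non-increasing vector with $m_c(\top)$ entries equal to $c$. Given a function $p$ on $\mathcal L$, the schedule is *admissible* if $w_G\ge p$ and $w_G(\top)=p(\top)$.

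On the lattice of subsets, a schedule is an integral vector $\boldsymbol x$, with $G_c=\{t:x_t\le c\}$ and $w_G(U)=\sum_{t\in U}x_t$. For supermodular $p$, the admissible schedules then form an M-convex set.

*Theorem 4.2:* Let $p:\mathcal L\to\mathbb Z\cup\{-\infty\}$ be supermodular and bounded above, with $p(\bot)=0$ and $p(\top)$ finite. Then admissible schedules exist. For each admissible $G$, either a unit transfer turns $\boldsymbol s(G)$ into the profile of another admissible schedule, or
$$E_c(\boldsymbol s(G))=\max_{U\in\mathcal L}\{p(U)-c\dim U\}\quad\text{for all }c\in\mathbb Z.\tag{3}$$
The profiles of admissible schedules have a least element, and it satisfies (3).

*Proof:* If $U\wedge G_{c-1}=\bot$, summation by parts gives
$$\begin{aligned}w_G(U)-c\dim U&=\sum_{b\ge c}\big(\dim U-\dim(U\wedge G_b)\big)\\&=\sum_{b\ge c}\big(\dim(U\vee G_b)-\dim G_b\big).\end{aligned}\tag{4}$$
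For sufficiently small $c$, this formula applies to all $U$.

*Step 1: Tight elements.* Suppose that $w_G\ge p$, and call $U$ *tight* if $w_G(U)=p(U)$. We always have
$$(U\wedge U')\vee G_b\le(U\vee G_b)\wedge(U'\vee G_b).$$
So each term of (4) is submodular in $U$, and hence $w_G-p$ is nonnegative and submodular. If $U$ and $U'$ are tight, it follows that $U\vee U'$ and $U\wedge U'$ are tight, and that every term of (4) satisfies the submodular inequality with equality. Comparing dimensions in the two forms of (4), we obtain, for every $b$,
$$(U\wedge U')\vee G_b=(U\vee G_b)\wedge(U'\vee G_b),\tag{5}$$
$$(U\vee U')\wedge G_b=(U\wedge G_b)\vee(U'\wedge G_b).\tag{6}$$
Thus tight elements distribute over the schedule, even when $\mathcal L$ is not distributive.

*Step 2: Two operations.* Their effects can be read from (4).

- *Lowering at $(b,J)$.* Replace $G_b$ by an element $J\le G_{b+1}$ that covers it. One entry $b+1$ of the profile becomes $b$. The value $w_G(U)$ drops by one if $J\le U\vee G_b$, and is otherwise unchanged.
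- *Raising at $(a,K)$.* Replace $G_a$ by an element $K\ge G_{a-1}$ that it covers. One entry $a$ becomes $a+1$. The value $w_G(U)$ grows by one if $U\wedge G_a\not\le K$, and is otherwise unchanged.

When $a<b$, both operations can be performed together, and their effects add.

*Step 3: Existence.* Start from a schedule whose profile is a large constant, so that $w_G\ge p$. The element $\bot$ is tight, so there is a largest tight element $Z$.

If $Z\ne\top$, then $G_{b+1}\not\le Z\vee G_b$ for some $b$. Hence some $J\le G_{b+1}$ covering $G_b$ satisfies $J\not\le Z\vee G_b$. Lowering at $(b,J)$ changes no tight value, so it preserves $w_G\ge p$ by integrality. It also decreases $w_G(\top)$ by one. After finitely many such steps, $\top$ is tight.

*Step 4: The alternative.* Let $G$ be admissible. For each possible lowering $(b,J)$, consider the tight elements $U$ with $J\le U\vee G_b$. They include $\top$, and they are closed under meets by (5). Let $U_{b,J}$ be the least of them.

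Suppose first that $U_{b,J}\wedge G_{b-1}\ne\bot$ for some $(b,J)$. Take the least $a$ with $U_{b,J}\wedge G_a\ne\bot$. Then $a<b$ and $U_{b,J}\wedge G_a\not\le G_{a-1}$. So there is an element $K\ge G_{a-1}$, covered by $G_a$, with $U_{b,J}\wedge G_a\not\le K$.

Lower at $(b,J)$ and raise at $(a,K)$. An element that is not tight loses at most one unit. A tight element that loses a unit lies above $U_{b,J}$, so it also gains a unit. The value at $\top$ is unchanged. The new schedule is therefore admissible. Its profile arises by a unit transfer between the entries $b+1$ and $a$.

Suppose instead that $U_{b,J}\wedge G_{b-1}=\bot$ for all $(b,J)$. Fix $c$, and let $Z$ be the join of all $U_{b,J}$ with $b\ge c$, the empty join being $\bot$. As the rank is finite, finitely many of them suffice. Hence $Z$ is tight, and $Z\wedge G_{c-1}=\bot$ by (6).

For $b\ge c$, the element $Z\vee G_b$ lies above every $J$ that covers $G_b$ in $[G_b,G_{b+1}]$. So it lies above $G_{b+1}$. By iteration, $Z\vee G_b=\top$ for all $b\ge c$. Now (4) gives
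$$p(Z)-c\dim Z=\sum_{b\ge c}(T-\dim G_b)=E_c(\boldsymbol s(G)).$$

On the other hand, the modular law gives $0\le m_b(U)\le m_b(\top)$ for every schedule. Every admissible $G'$ therefore satisfies
$$p(U)-c\dim U\le\sum_b(b-c)\,m_b(U)\le E_c(\boldsymbol s(G'))\tag{7}$$
for all $U$, where $m_b$ refers to $G'$. This proves (3).

Finally, unit transfers decrease the sum of squares, so repeating them leads to a schedule that satisfies (3). Its profile is least by (7). ∎

### C. From Schedules to Matrices

A *datum* $\xi$ consists of matrices $X_a$ on the arcs and, for each load $n$, a complete flag $F_{n,1}\subset F_{n,2}\subset\cdots$ of $\mathbb C^{T_{v_n}}$ with $\dim F_{n,k}=k$. For a closed family $S$, define
$$\deg_\xi S=\sum_n\sum_{k=1}^{T_{v_n}}(\lambda_{n,k}-\lambda_{n,k+1})\dim(S_{v_n}\cap F_{n,k}),$$
where $\lambda_{n,T_{v_n}+1}=0$. For each load, all coefficients except possibly the last are nonnegative, and the last multiplies $\dim S_{v_n}$. Hence the degree is supermodular on the lattice of closed families. The family of full spaces has degree $\tau$.

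A configuration gives a datum by keeping its matrices $X_a$ and letting $F_{n,k}$ be spanned by $k$ leading eigenvectors of $A_n$.

*Lemma 1:* Let $\xi$ come from a configuration. Let $S$ be closed, and let $P_v$ be the orthogonal projection onto $S_v$. Then $\deg_\xi S\le\sum_v\operatorname{tr}(P_vH_v)$.

*Proof:* We have $A_n=\sum_k(\lambda_{n,k}-\lambda_{n,k+1})Q_{n,k}$, where $Q_{n,k}$ projects onto $F_{n,k}$. Also, $\operatorname{tr}(P_{v_n}Q_{n,k})\ge\dim(S_{v_n}\cap F_{n,k})$, with equality for the last $k$. So the loads contribute at least $\deg_\xi S$. An arc $a:u\to v$ contributes $\|P_vX_a\|_F^2-\|X_aP_u\|_F^2$. This is nonnegative because $X_aP_u=P_vX_aP_u$. ∎

*Lemma 2:* Suppose that $\tau=0$ and that, for some datum, all closed families have nonpositive degree. Then some configuration has $H_v=0$ at every vertex.

*Proof:* For each load $n$, write $m=T_{v_n}$ and attach to $v_n$ the path
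$$F_{n,1}\to F_{n,2}\to\cdots\to F_{n,m}=\mathbb C^{m},$$
whose arcs carry the inclusions. Give the $k$th new vertex the weight $\theta=\lambda_{n,k}-\lambda_{n,k+1}\ge0$. Give an original vertex $v$ the weight $\theta_v=\sum_{n:v_n=v}\lambda_{n,T_v}$.

In a closed family of the enlarged graph, the subspace at the $k$th new vertex lies in $S_{v_n}\cap F_{n,k}$. The weight of the family is thus at most $\deg S\le0$, and the total weight is $\tau=0$. Apply Theorem 2.2.

Along the path of load $n$, the resulting matrices satisfy
$$Y_k^*Y_k=Y_{k-1}Y_{k-1}^*+(\lambda_{n,k}-\lambda_{n,k+1})I,\qquad Y_0=0.$$
By induction, $Y_kY_k^*$ has the eigenvalues $\lambda_{n,j}-\lambda_{n,k+1}$ for $j=1,\dots,k+1$. So $A_n=Y_{m-1}Y_{m-1}^*+\lambda_{n,m}I$ has spectrum $\boldsymbol\lambda_n$. The equations at the original vertices now read $H_v=0$. ∎

*Lemma 3:* The data form an irreducible variety, and this variety has a nonempty Zariski open subset of *generic* data with the following property. If $S$ is closed for a generic $\xi$, then every datum $\xi'$ has a closed family $S'$ with $\dim S'_v=\dim S_v$ for all $v$ and $\deg_{\xi'}S'\ge\deg_\xi S$.

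*Proof:* The variety is a product of a vector space and flag varieties. Fix integers $\delta_v$ and $\delta_{n,k}$ between zero and $\max_vT_v$. Consider the data that have a closed family with $\dim S_v=\delta_v$ and $\dim(S_{v_n}\cap F_{n,k})\ge\delta_{n,k}$. They form a Zariski closed set, since Grassmannians are complete. There are finitely many such sets. Call a datum generic if it avoids all those that are proper subsets. The dimensions attained by a closed family of a generic datum then define a set containing every datum, which proves the claim. ∎

*Proof of Theorem 4.1 (a)–(c):* Let $\mathcal L$ be the product of the subspace lattices of $\mathbb C^{T_v}$, $v\in\mathcal O$. Write $S_{\mathcal O}\in\mathcal L$ for the restriction of a family $S$. For a generic datum $\xi$, define
$$p_\xi(U)=\max\{\deg_\xi S: S\text{ closed},\ S_{\mathcal O}=U\},$$
with $\max\emptyset=-\infty$. Restriction preserves sums and intersections, so $p_\xi$ is supermodular. It takes finitely many values.

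*A lower bound.* Take a feasible configuration with profile $\boldsymbol s\in\mathcal R$, and a family $S$ that is closed for $\xi$. Lemmas 3 and 1 give projections $P_v$ of ranks $\dim S_v$ such that
$$\deg_\xi S\le\sum_{v\in\mathcal O}\operatorname{tr}(P_vH_v).$$
This yields $p_\xi(\bot)\le0$ and $p_\xi(\top)\le\tau$. The zero family and the full family show that both are equalities. Thus Theorem 4.2 applies to $p_\xi$. Moreover, (1) gives
$$E_c(\boldsymbol s)\ge\max_U\{p_\xi(U)-c\dim U\}\quad\text{for all }\boldsymbol s\in\mathcal R.\tag{8}$$

*Auxiliary loads.* Given integral vectors $\boldsymbol s_v\in\mathbb Z^{T_v}$ for $v\in\mathcal O$, add at each such $v$ an auxiliary load with spectrum $(-\boldsymbol s_v)^\downarrow$. Flags for these loads define a schedule $G$. The component of $G_c$ at $v$ is the member of the flag whose dimension is the number of entries of $\boldsymbol s_v$ not exceeding $c$. Every schedule arises in this way. For the enlarged datum $\xi^+$, summation by parts gives
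$$\deg_{\xi^+}S=\deg_\xi S-w_G(S_{\mathcal O}).\tag{9}$$

*Admissible schedules give profiles in $\mathcal S$.* If $G$ is admissible for $p_\xi$, then (9) is nonpositive on all closed families and zero on the full family. Apply Lemma 2 to the enlarged network and delete the auxiliary loads. The result is a feasible configuration with profile $\boldsymbol s(G)$.

Together with Theorem 4.2 and (8), this gives an element of $\mathcal S$ that minimizes $E_c$ over $\mathcal R$ for every integer $c$. Parts (a) and (c) follow.

*Profiles in $\mathcal S$ come from admissible schedules.* Let a feasible configuration have profile $\boldsymbol s\in\mathcal S$. Add the auxiliary loads $-H_v$, $v\in\mathcal O$, so that all totals vanish. By Lemma 1, all closed families of the resulting datum have nonpositive degree. By Lemma 3, the same holds for every generic datum $\xi^+$ of the enlarged network.

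By irreducibility, we can choose a generic $\xi^+$ whose restriction $\xi$ to the original network is also generic. By (9), its auxiliary flags define a schedule with profile $\boldsymbol s$ that is admissible for $p_\xi$.

Apply the alternative in Theorem 4.2 to this schedule. In the first case, a unit transfer of $\boldsymbol s$ is the profile of an admissible schedule, and so lies in $\mathcal S$. In the second case, (3) and (8) show that $\boldsymbol s=\bar{\boldsymbol s}$. This proves (b). ∎

### D. Solution Algorithm

The real feasibility problem has a linear description of polynomial size, built from hives as in [19]. For each arc, introduce variables for the squared singular values of $X_a$. By the singular value decomposition, any two positive semidefinite matrices of the appropriate orders with the same nonzero eigenvalues can serve as $X_aX_a^*$ and $X_a^*X_a$. So the vertices are coupled only through these variables.

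At each vertex, order the summands of $H_v$ and introduce variables for the spectra of the partial sums. Impose the hive constraints of Theorem 2.1 on each addition. These constraints are also sufficient, because each new pair of matrices can be conjugated to match the partial sum already constructed. Finally, set the last spectrum to zero when $v\notin\mathcal O$. It follows that $\mathcal R$ is closed, and that
$$\beta_c=\min_{\boldsymbol s\in\mathcal R}E_c(\boldsymbol s)$$
is the value of a linear program of polynomial size.

**Algorithm 1** Computing the Least Profile

**Input:** A feasible network.
**Output:** The vector $\bar{\boldsymbol s}$.

1. Set $\Lambda=\sum_n\|\boldsymbol\lambda_n\|_1$.
2. For $t=1,\dots,T$, use binary search to find the least integer $c\in[-T\Lambda,\Lambda]$ with $\beta_c-\beta_{c+1}<t$. Set $\bar s_t=c$.

*Proof of Theorem 4.1 (d):* Every degree is at most $\Lambda$, so (3) gives $E_\Lambda(\bar{\boldsymbol s})=0$. Thus all entries of $\bar{\boldsymbol s}$ are at most $\Lambda$. As their sum is $\tau\ge-\Lambda$, they are at least $-T\Lambda$. By (c), the difference $\beta_c-\beta_{c+1}$ is the number of entries of $\bar{\boldsymbol s}$ that exceed $c$. Algorithm 1 is therefore correct. It solves $O(T\log(T\Lambda+2))$ linear programs. ∎

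The algorithm returns the profile. We make no complexity claim for constructing matrices that attain it.

### E. Valley-filling Behavior

Suppose that there is one monitored vertex and that a new load with spectrum $\boldsymbol\lambda$ arrives there. The *sequential rule* keeps an optimal configuration and puts the highest levels of the new load on the lowest modes. It produces the profile $\big((\bar s_t+\lambda_{T+1-t})_t\big)^\downarrow$. For zero-one loads, this is the algorithm of [1]. The next result determines how far the rule extends.

*Proposition 2:* The sequential rule gives the least profile for every feasible existing network with one monitored vertex if and only if $\lambda_1-\lambda_T\le1$.

*Proof:* Subtracting a multiple of the identity, assume that $\lambda_T=0$.

If $\lambda_1\le1$, the new load is a projection $P$ of some rank $r$. Let $H$ be any feasible total load of the existing network. Apply (1) to $H+P$, using the spectral projections of $H$ for the eigenvalues above $c$ and above $c-1$. With (c), this gives
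$$E_c(\boldsymbol\lambda(H+P))\ge\max\{E_c(\bar{\boldsymbol s}),\ E_{c-1}(\bar{\boldsymbol s})+r-T\}$$
for every integer $c$. The sequential rule has excess
$$E_c(\bar{\boldsymbol s})+\max\{0,\ r-\#\{t:\bar s_t<c\}\}.$$
This equals the lower bound, because $E_{c-1}(\bar{\boldsymbol s})-E_c(\bar{\boldsymbol s})=\#\{t:\bar s_t\ge c\}$.

If $\lambda_1\ge2$, take $T\lambda_1$ existing rank-one projections at a single vertex. Their least profile is constant, so the rule produces two entries that differ by $\lambda_1$. Placing the new load first and then filling its valleys gives entries that differ by at most one. ∎

### F. Products of Schur Polynomials

*Corollary 1:* Let $s_{\boldsymbol\alpha/\boldsymbol\beta}(x_1,\dots,x_T)$ be a nonzero skew Schur polynomial. The partitions that occur in its Schur expansion have a least element in the majorization order. Every other partition that occurs, padded to length $T$, admits a unit transfer to one that occurs. The same statements hold for the highest weights in any finite tensor product of irreducible rational representations of $GL_T(\mathbb C)$.

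*Proof:* Take an unmonitored vertex whose dimension is at least $T$ and at least the number of parts of $\boldsymbol\alpha$. Give it two loads, with spectra $\boldsymbol\alpha$ and $(-\boldsymbol\beta)^\downarrow$ padded with zeros. Join it by one arc to a monitored vertex of dimension $T$.

Feasibility means $A=B+X^*X$, where $A$ and $B$ have spectra $\boldsymbol\alpha$ and $\boldsymbol\beta$. The profile is $\boldsymbol\lambda(XX^*)$. By Theorem 2.1, $\mathcal S$ consists of the partitions $\boldsymbol\nu$ with at most $T$ parts and $c^{\boldsymbol\alpha}_{\boldsymbol\beta\boldsymbol\nu}>0$. These are the partitions in the expansion, so Theorem 4.1 applies.

A product of Schur polynomials is the skew Schur polynomial of a disconnected shape. Twisting by powers of the determinant reduces rational representations to this case. ∎

By Pieri's rule, the theorem of [1] is the case in which all factors except one are exterior powers of $\mathbb C^T$.

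## V. Numerical Examples

The first example shows that multi-level loads cannot in general be confined to time slots.

*Example 1:* Let $T=3$, and take six loads with spectra $(k,0,0)$ for $k=13,9,9,6,6,6$. Diagonal configurations give the profiles $(18,18,13)$ and $(19,15,15)$. A profile majorized by both has all its entries in $[15,18]$. However, the slot containing the load $13$ carries either $13$ or at least $19$. So the diagonal profiles have no least element. With Hermitian loads, the Schur–Horn theorem [16] gives the least profile $(17,16,16)$.

In the next example, neither the sequential rule nor the M-convex relaxation finds the optimum.

*Example 2:* Let $T=5$, and take three loads with spectrum $(3,3,0,0,0)$. Their ranges $W_1,W_2,W_3$ are planes in $\mathbb C^5$.

There is a nontrivial relation $w_1+w_2+w_3=0$ with $w_i\in W_i$, so some plane meets all three ranges nontrivially. Hence $s_1+s_2\ge9$. A four-dimensional subspace containing $W_1+W_2$ meets $W_3$ nontrivially, so $s_1+\dots+s_4\ge15$. Partial sums of a sorted vector are concave. Therefore every integral profile majorizes $(5,4,3,3,3)$.

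This profile is attained in $\mathbb C^2\oplus\mathbb C^3$. Let each load place one eigenvector on its own coordinate axis of $\mathbb C^3$ and the other in $\mathbb C^2$. Since $(3,3,3)\prec(5,4,0)$, the three rank-one parts in $\mathbb C^2$ can have total spectrum $(5,4)$.

The sequential rule gives $(6,3,3,3,3)$, which is one unit transfer away. Replacing each load by an arbitrary integral vector majorized by its spectrum gives $(4,4,4,3,3)$, which is not attainable.

The last example shows that Theorem 4.1 covers sets outside the scope of [4] and [5].

*Example 3:* Take two vertices of dimension one, each with an arc to a vertex of dimension two. All three are monitored, and there are no loads. For vectors $x_1,x_2\in\mathbb C^2$, the profile consists of $-\|x_1\|^2$, $-\|x_2\|^2$, and the eigenvalues of $x_1x_1^*+x_2x_2^*$. Thus $\mathcal S$ contains $\boldsymbol 0$ and $(3,1,-2,-2)$. It does not contain $(1,1,0,-2)$, since a single nonzero vector gives rank one.

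Suppose that $\mathcal S=\{\boldsymbol x^\downarrow:\boldsymbol x\in\mathcal B\}$ for an M-convex set $\mathcal B$. The exchange axiom says that if $\boldsymbol x,\boldsymbol y\in\mathcal B$ and $x_i>y_i$, then some $j$ with $x_j<y_j$ satisfies
$$\boldsymbol x-\boldsymbol e_i+\boldsymbol e_j\in\mathcal B,\qquad\boldsymbol y+\boldsymbol e_i-\boldsymbol e_j\in\mathcal B.$$
After relabeling, $\mathcal B$ contains $\boldsymbol 0$ and $\boldsymbol z=(3,1,-2,-2)$.

Three exchanges with $\boldsymbol 0$ remove the first coordinate of $\boldsymbol z$. By symmetry in the last two coordinates, we may assume that they give $(0,1,-1,0)$. Two exchanges with $\boldsymbol 0$ remove the fourth coordinate of $\boldsymbol z$. They give $(2,0,-2,0)$, because $(1,1,-2,0)$ is excluded. An exchange between these two points at $i=2$ forces $j=1$ and yields $(1,1,-2,0)\in\mathcal B$, a contradiction.

## VI. Conclusion and Future Work

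We have extended the existence of a least total load profile from zero-one loads to Hermitian loads with arbitrary integer spectra, on any feasible network. The least profile is reached by unit transfers and is computable in polynomial time. The combinatorial reason is that tight elements distribute over a schedule in every complemented modular lattice of finite rank. With one monitored vertex, sequential valley filling is always exact precisely for those new loads whose levels differ by at most one.

Two questions remain. One is to replace the linear programs by a combinatorial algorithm. The other is to decide whether Corollary 1 holds for tensor products of three or more representations of other simple groups, where Theorem 2.1 is not available.
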